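# Infinite Deficiency of the Empirical Distribution Function at Every Continuous Distribution under Cramér–von Mises Loss

Claude

*Autonomous unpublished manuscript*

> Suppose that a continuous distribution function $F$ is to be estimated under the Cramér–von Mises loss, either unweighted or with weight $1/(F(1-F))$. The best invariant estimator, which in the weighted case is the empirical distribution function, is known to be minimax. For each loss we construct an estimator that is also minimax for every sample size $n$ and that, at every continuous $F$, saves a number of observations tending to infinity. The saving is at least of order $\log n$ when $F$ is Hölder continuous. For the unweighted loss we show that this order is optimal over Hölder classes with exponent below one and constant at least four, and that no minimax estimators attain a common rate at all continuous $F$. For that loss we also show that holding every estimator to a saving of $2^{-n}$ requires distributions concentrated on scales given by a tower of exponentials whose height is of exact order $n$.

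*AMS subject classifications.* Primary 62C20; secondary 62C15, 62G05.

*Key words and phrases.* Deficiency, minimaxity, Cramér–von Mises loss, invariant estimator, singular distribution, statistically equivalent blocks, Ramsey's theorem.

## 1. Introduction

This paper shows that the empirical distribution function, although minimax, wastes an unbounded number of observations at every continuous distribution, and that these observations can be recovered without giving up minimaxity. The setting is that of Aggarwal (1955) and Yu and Chow (1991).

We observe a sample $\vec X=(X_1,\dots,X_n)$ from a member $F$ of

$$\Theta=\{F: F \text{ is a continuous distribution function with } F(0)=0,\ F(1)=1\}. \tag{1.1}$$

Estimates are taken from

$$A=\{a: a \text{ is a nondecreasing map of } (0,1) \text{ into } [0,1]\}, \tag{1.2}$$

and the loss is

$$L(F,a)=\int (F(t)-a(t))^2h(F(t))\,dF(t). \tag{1.3}$$

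We write $R$ for the risk in the *unweighted* case $h=1$, and $R^w$ for the risk in the *weighted* case $h(t)=t^{-1}(1-t)^{-1}$.

Both problems are invariant under increasing transformations. In the weighted case the best invariant estimator is the empirical distribution function $\hat F$, with constant risk $1/n$. In the unweighted case it is

$$d_0(\vec X,t)=\frac{n\hat F(t)+1}{n+2}, \tag{1.4}$$

whose constant risk $1/(6(n+2))$ is less than the risk $1/(6n)$ of $\hat F$. Following Hodges and Lehmann (1970), we measure improvements in numbers of observations. The *deficiency* of the best invariant estimator relative to an estimator $d$ is

$$D_n(F,d)=6(n+2)^2\Big[\frac1{6(n+2)}-R(F,d)\Big],\qquad D_n^w(F,d)=n^2\Big[\frac1n-R^w(F,d)\Big] \tag{1.5}$$

in the two cases. If it equals $D\ge0$, the best invariant estimator needs at least $n+D$ observations to match $d$ at $F$.

Yu and Chow (1991) proved that $\hat F$ is minimax in the weighted case. Yu (1992) proved minimaxity of the best invariant estimator for a class of losses that includes $h=1$; see Jafari Jozani, Leblanc and Marchand (2013) for later extensions. Thus an estimator is minimax exactly when (1.5) is nonnegative on $\Theta$, and no estimator keeps (1.5) above a positive constant on all of $\Theta$. What remains is to decide how much can be saved at a fixed $F$.

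Two kinds of improvement are known. Brown (1988) dominated $d_0$ by splitting the sample at one fixed point, and Yu (1989) dominated $\hat F$ in the weighted case for $n\ge3$. Brown's estimator lowers the risk by $O(n^{-2})$, so it saves a bounded number of observations. Interpolation and smoothing can save more; see Read (1972), Reiss (1981), Falk (1983), Golubev and Levit (1996), Berg and Politis (2009) and Chacón, Monfort and Tenreiro (2013). Those results assume a density, usually a smooth one, and do not give minimaxity over $\Theta$.

We construct minimax estimators for which (1.5) tends to infinity at **every** $F\in\Theta$, singular distributions included. The ordinary Stein effect has no such consequence. For a $p$-variate normal mean with identity covariance, the standard normal prior has Bayes risk $p/(n+1)$. Hence the average deficiency of the sample mean is at most one, and Fatou's lemma prevents divergence everywhere relative to minimax estimators.

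We also bound the rate of divergence. Let $H(\gamma,K)$ be the set of $F\in\Theta$ with $|F(t)-F(s)|\le K|t-s|^\gamma$ for all $s,t$. For general $F$, put $\tau_0=1$, $\tau_{k+1}=2^{\tau_k}$ and

$$k_n(F)=\min\{k\ge1: F(t+1/\tau_k)-F(t)\le n^{-3}\text{ for all }t\}. \tag{1.6}$$

Under the unweighted loss, the saving is at least of order $\log n$ on $H(\gamma,K)$. It is at least of order $(\log n)/k_n(F)^4$ whenever $n\ge25k_n(F)$. Thus only singularities of tower size can slow it appreciably.

The main idea is as follows. Cut the sample at a point $\xi$ and condition on the number of observations on each side. The conditional means of $F$ at the order statistics then satisfy a linear equation that does not involve $F$, and $d_0$ violates this equation. Projecting onto it lowers the risk for every $F$. The projection can be repeated on both sides of $\xi$, and the gains add exactly. The use of a fixed cut is Brown's idea. The projection and its iteration produce the unbounded saving.

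In Section 2 we state two preliminary theorems and deduce the main result, Theorem 3, for the unweighted loss. Section 3 contains the proofs of the preliminary theorems. Section 4 carries the result over to the weighted loss. Section 5 gives upper bounds on the deficiency, for the unweighted loss only.

## 2. Deficiency results under the unweighted loss

Throughout, $m=n+1$, and $c,C$ denote positive absolute constants whose values may change.

Given $t$, arrange $X_1,\dots,X_n,t$ as $z_1\le\dots\le z_m$. A map $y$ from such ordered vectors to $\mathbb R^m$ defines an estimator by

$$d(\vec X,t)=\frac{y_i(z)}{m+1},\qquad i=1+\#\{j:X_j\le t\}. \tag{2.1}$$

The constant map $y^0=(1,\dots,m)$ gives $d_0$.

Let $X_0$ be a further observation from $F$. Let $Z$ be the order statistic of $X_0,\dots,X_n$, and put $U_i=F(Z_i)$. The risk is $E(d(\vec X,X_0)-F(X_0))^2$, and the rank of $X_0$ is uniform and independent of $Z$. Therefore

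$$D_n(F,d)=\frac6m\,E\Big[\|y^0-(m+1)U\|^2-\|y(Z)-(m+1)U\|^2\Big]. \tag{2.2}$$

For integers $l\ge2$ and $1\le a\le l$, define

$$\varphi_l(a)=\frac{4l+2-6a}{l(l-1)},\qquad \nu(l)=\frac{l(l-1)}{4l+2}.$$

Put $\kappa(L,R)=[\nu(L)^{-1}+\nu(R)^{-1}]^{-1}$ if $L,R\ge2$, and $\kappa(L,R)=0$ otherwise. Since $l/10\le\nu(l)\le l/4$,

$$\frac{LR}{10(L+R)}\le\kappa(L,R)\le\frac{LR}{4(L+R)},\qquad L,R\ge2. \tag{2.3}$$

We build $y(z)$ by asking questions about $z$. At each stage the ranks that have not been revealed are divided into *blocks* of consecutive ranks. On each block the current $y_i$ is an affine function of $i$. At the start there is one block and $y=y^0$. Two kinds of step are allowed.

**Reveal.** Choose a rank $i$ in a block and learn $z_i$. The ranks of that block below $i$ and above $i$ form two new blocks, possibly empty. The vector $y$ is unchanged.

**Cut.** Choose a block and a number $\xi$. Learn the numbers $L$ and $R$ of ranks in the block with $z_i<\xi$ and with $z_i\ge\xi$. These ranks form two new blocks. If $L,R\ge2$, and $\mu$ is the slope of $y$ on the old block, replace $y$ by

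$$y+\mu\,\kappa(L,R)\,\psi. \tag{2.4}$$

Here $\psi$ equals $\varphi_R(a)$ at the $a$th rank to the right of the cut, equals $-\varphi_L(a)$ at the $a$th rank to its left, and vanishes outside the block.

A *scheme* is a bounded sequence of steps, each chosen measurably from the previous answers. Its final $y$ defines an estimator through (2.1). The next two theorems are proved in Section 3.

**THEOREM 1.** *The estimator $d$ of any scheme takes values in $A$, and for every $F\in\Theta$,*

$$D_n(F,d)=\frac6m\,E\sum_{\text{cuts}}\mu^2\kappa(L,R), \tag{2.5}$$

*where the scheme is applied to $Z$. On any block of $N\ge1$ ranks, the slope satisfies $e^{-6/N}\le\mu\le1$.*

A scheme may also use external randomization. We then average its estimator over the randomization. The average takes values in $A$ and, by convexity of the loss, satisfies (2.5) with $\ge$ in place of equality.

**THEOREM 2.** *For each $n$ there is an estimator $d_2$ with values in $A$ such that $D_n(F,d_2)\ge0$ for all $F\in\Theta$, and*

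$$D_n(F,d_2)\ge c\,\frac{\log n}{k_n(F)^4}\qquad\text{whenever } n\ge25k_n(F). \tag{2.6}$$

Call the intervals $[l2^{-j},(l+1)2^{-j})$, $0\le l<2^j$, the *cells* of level $j$. Let $d_1$ be the estimator of the scheme that cuts at the midpoint of every cell of level $0,1,\dots,J-1$, in this order, where $J=\lfloor\log_2n\rfloor$. Put

$$d^*=(d_1+d_2)/2.$$

**THEOREM 3.** *Under the unweighted loss, $d^*$ takes values in $A$ and is minimax for every $n\ge1$. Moreover:*

(i) $D_n(F,d^*)\to\infty$ *for every* $F\in\Theta$.

(ii) *For* $0<\gamma\le1$ *and* $K\ge1$,
$$\liminf_{n\to\infty}\ \inf_{F\in H(\gamma,K)}\frac{D_n(F,d^*)}{\log n}\ge c\gamma^2.$$

(iii) $D_n(F,d^*)\ge c(\log n)/k_n(F)^4$ *whenever* $n\ge25k_n(F)$.

*Minimaxity,* (i) *and* (ii) *also hold for $d_1$ alone.*

**PROOF.** By Theorems 1 and 2 and convexity,

$$D_n(F,d^*)\ge\tfrac12D_n(F,d_1)+\tfrac12D_n(F,d_2),$$

and both terms are nonnegative. This gives minimaxity and (iii). It remains to prove (i) and (ii) for $d_1$.

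For a cell $v$, let $p_v$ be its probability. Let $\theta_v$ be the conditional probability of its left half, with $\theta_v=1/2$ if $p_v=0$. Let $L,R$ be the counts of $Z$ in the two halves, and let $N=L+R$.

We have $\kappa(L,R)\ge(LR/N-1)/10$, reading $0/0$ as $0$. This follows from (2.3) if $L,R\ge2$, and from $LR/N\le1$ otherwise. Also

$$E(LR/N)=E(N-1)_+\,\theta_v(1-\theta_v)\ge mp_v\theta_v(1-\theta_v)-\tfrac14.$$

There are fewer than $n$ cuts, and $\mu^2\ge e^{-3}$ whenever $\kappa>0$. So (2.5) gives

$$D_n(F,d_1)\ge\frac{3}{5e^3}\,(S_J-2),\qquad S_J=\sum_{j<J}\ \sum_{v\text{ of level }j}p_v\theta_v(1-\theta_v). \tag{2.7}$$

Let $P_j$ be the probability of the cell of level $j$ that contains $X_0$. Then

$$2S_J=E\sum_{j<J}(1-P_{j+1}/P_j).$$

Almost surely every $P_j$ is positive, and $P_j\to0$ because $F$ is continuous. An infinite product of numbers $q_j\in(0,1]$ vanishes only if $\sum(1-q_j)=\infty$. Hence $S_J\to\infty$ by monotone convergence, which proves (i).

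Now let $F\in H(\gamma,K)$, so that $P_J\le K2^{-\gamma J}$. The binary entropy, in bits, satisfies $\mathrm{Ent}(\theta)\le2\sqrt{\theta(1-\theta)}$. By the chain rule for entropy and the Cauchy–Schwarz inequality,

$$\gamma J-\log_2K\le E\log_2(1/P_J)=\sum_{j<J}\ \sum_{v\text{ of level }j}p_v\,\mathrm{Ent}(\theta_v)\le2\sqrt{JS_J}.$$

Together with (2.7), this proves (ii). □

**REMARK 2.1.** If $F$ has a density, then $D_n(F,d_1)\sim\frac38\log_2n$. Indeed, level $j$ contributes $6E(\mu^2\kappa/N)$ to (2.5), evaluated at the cell $v$ containing $X_0$. By (2.3) this is at most $3/8$. Let $j\to\infty$ and $n2^{-j}\to\infty$. The Lebesgue differentiation theorem gives $\theta_v\to1/2$ and $np_v\to\infty$ almost surely. Hence $\mu\to1$ and $\kappa/N\to1/16$ in probability, and the contribution tends to $3/8$. In particular, the saving is numerically modest at ordinary sample sizes.

**REMARK 2.2.** Write $\log^*n=\min\{k:\tau_k\ge n\}$. Suppose that the modulus of continuity of $F$ at $\delta$ is $O(1/\log\cdots\log(1/\delta))$, with any fixed number of logarithms. Then $k_n(F)\le\log^*n+O(1)$, and (iii) gives a saving of order at least $(\log n)/(\log^*n)^4$.

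## 3. Proofs of Theorems 1 and 2

We first show that (2.4) is a projection and that it respects monotonicity. We then show how a few revealed points can be used to place a cut well inside a block, even when $F$ is very singular.

**PROOF OF THEOREM 1.** Direct summation over $a=1,\dots,l$ gives

$$\sum\varphi_l(a)=1,\qquad\sum a\varphi_l(a)=0,\qquad\sum\varphi_l(a)^2=1/\nu(l). \tag{3.1}$$

Also $\varphi_l(1)=4/l$ and $\varphi_l(l)=-2/l$. We treat the slopes in part (A), monotonicity in part (B) and the risk in part (C).

(A) Since $\varphi_l$ is affine, $y$ remains affine on each block. After the update (2.4) in a block of size $N=L+R$, the slope on the right block is $\mu(1-x)$, where

$$x=\frac{6\kappa(L,R)}{R(R-1)}=\frac3{2R+1}\cdot\frac{\nu(L)}{\nu(L)+\nu(R)}.$$

Thus $0\le x\le3/5$, and

$$x\le\frac3{2R}\cdot\frac{L/4}{N/10}=\frac{15}4\Big(\frac1R-\frac1N\Big).$$

Since $1-x\ge e^{-8x/5}$ on $[0,3/5]$, we get $1-x\ge e^{-6/R+6/N}$. The left block is treated in the same way. All other steps preserve slopes and do not enlarge blocks. The bounds on $\mu$ follow by induction.

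(B) The update raises the first coordinate of each of the two new blocks and lowers the last. So a rank that is first in its block is never lowered afterwards, and a rank that is last in its block is never raised afterwards. A revealed rank is never changed. Since the slopes are positive, it follows that

$$1\le y_1(z)<\dots<y_m(z)\le m \tag{3.2}$$

for every ordered vector $z$, with or without ties.

Next, raise $z_i$ to $z_i'$, keeping the other coordinates fixed and the vector ordered. We claim that the final $y_i$ does not decrease. The two runs of the scheme agree until their answers first differ. If they never differ, there is nothing to prove. Otherwise there are two cases.

- The step reveals rank $i$. Then $y_i$ is the same in both runs and is not changed again.
- The step cuts the block of $i$ at some $\xi\in(z_i,z_i']$. In the first run, $i$ becomes the last rank of the left block, so $y_i$ is not raised at this step or later. In the second run, $i$ becomes the first rank of the right block, so $y_i$ is not lowered at this step or later.

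This proves the claim. Hence (2.1) is nondecreasing as $t$ moves between consecutive observations. When $t$ reaches an observation, we use the claim up to the tie and then (3.2) for the change of index. So $d(\vec X,\cdot)\in A$.

(C) At each stage, the answers confine the points of each block to an interval. Given the answers, the blocks are independent, and the points of each are an ordered sample from $F$ conditioned on its interval. This holds at the start. It is preserved by conditioning on an order statistic of a block, and by conditioning on the number of its points below a given value. This is the usual argument for statistically equivalent blocks [Tukey (1947), Fraser (1951)].

Consider a cut at $\xi$ with $L,R\ge2$, in a block with interval $(\alpha,\beta)$. Condition on all answers up to and including this one. At the $a$th rank to the right and to the left of the cut, the means of $U$ are, respectively,

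$$F(\xi)+a\,\frac{F(\beta)-F(\xi)}{R+1}\qquad\text{and}\qquad F(\xi)-a\,\frac{F(\xi)-F(\alpha)}{L+1}.$$

By (3.1), the conditional mean of $\langle\psi,U\rangle$ is $F(\xi)-F(\xi)=0$.

Before the update, the values of $y$ at the same ranks are $\bar y\pm\mu(a-\frac12)$ for some $\bar y$. So (3.1) gives $\langle\psi,y\rangle=-\mu$ and $\|\psi\|^2=1/\kappa$. The update therefore lowers the conditional mean of $\|y-(m+1)U\|^2$ by

$$2\mu\kappa\cdot\mu-\mu^2\kappa^2/\kappa=\mu^2\kappa.$$

Summing over the steps and using (2.2) gives (2.5). □

The next lemma passes repeatedly from distances to their logarithms. This device is familiar from stepping-up arguments in Ramsey theory. Gravin, Sun and Tang (2023) obtained iterated-logarithm advantages of numerical values over ranks in a guessing game, and a related recursion is used for the private interior point problem [Bun, Nissim, Stemmer and Vadhan (2015)]. Here the additional requirement is that the cut be placed without seeing the points near it.

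Fix $k\ge1$, and put $r=4k+4$ and $b=r+1$. In a block of $bs-1$ ranks, where $s\ge2$, call the ranks in positions $s,2s,\dots,rs$ *markers*.

**LEMMA 1.** *There is a randomized procedure on such a block that reveals only markers, makes at most one cut, and has the following property. If the points of the block lie in $(0,1)$ and are at least $1/\tau_k$ apart, then with probability at least $1/(10kr)$ the cut has $L,R\ge s$.*

**PROOF.** Call a cut *good* if the block being cut has an unrevealed marker on each side of it. A good cut has $L,R\ge s$.

The procedure maintains a *scale*. This is a known increasing bijection onto $\mathbb R$ from an interval containing the unrevealed markers. Initially it is the identity. Write $w_1<\dots<w_q$ for the values of the unrevealed markers in the current scale, and put $a_j=w_{j+1}-w_j$. Cuts will be specified in this scale. If two revealed points coincide, which is excluded by the hypothesis, the procedure stops without a cut.

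A *descent* reveals $w_1,w_2,w_{q-1},w_q$ and replaces the scale $w$ by

$$\log_2(w-w_2)\ \text{ if }a_{q-1}\ge a_1,\qquad-\log_2(w_{q-1}-w)\ \text{ otherwise.}$$

The remaining $q-4$ markers still lie in one block.

The procedure chooses $e$ uniformly from $\{0,\dots,k-1\}$ and makes $e$ descents. It then chooses uniformly among the following options, of which there are at most $2r$.

- Option $0$: reveal $w_1,w_q$ and cut the block between them at a uniform point of $(w_1,w_q)$.
- Option $(j,+)$, $1\le j<q$: reveal $w_j,w_{j+1}$ and cut the next block on their right at $w_{j+1}+2a_j$.
- Option $(j,-)$, $1\le j<q$: reveal $w_j,w_{j+1}$ and cut the next block on their left at $w_j-2a_j$.

It suffices to find one value of $e$ and one option that give a good cut with probability at least $1/5$. Suppose that there is none. Let $\sigma_e=(w_q-w_1)/\min_ja_j$, computed after $e$ descents. We show that

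$$\sigma_{e+1}\le\log_2\sigma_e,\qquad 0\le e<k. \tag{3.3}$$

The assumption on option $0$ gives $w_{q-1}-w_2<(w_q-w_1)/5$. Suppose that $a_{q-1}\ge a_1$; the other case is symmetric. Then $a_{q-1}>2(w_{q-1}-w_2)$. So for $2\le j\le q-3$, the cut of option $(j,+)$ lies below $w_q$. It is not good, and hence it does not exceed $w_{j+2}$. That is,

$$a_{j+1}\ge2a_j,\qquad2\le j\le q-3.$$

Consequently $a_j\ge a_2+\dots+a_{j-1}$, and so $w_{j+1}-w_2\ge2(w_j-w_2)$, for $3\le j\le q-3$. In the new scale, consecutive markers are therefore at least $1$ apart. Their range is $\log_2[(w_{q-2}-w_2)/a_2]\le\log_2\sigma_e$. This proves (3.3).

By hypothesis $\sigma_0\le\tau_k$, so (3.3) gives $\sigma_k\le1$. But four markers remain after $k$ descents, so $\sigma_k\ge3$. This is a contradiction. □

**PROOF OF THEOREM 2.** We first define a randomized scheme for a fixed $k$. It has one round for each $s=2b^u$, $u=0,1,\dots$, with $bs\le m$. The rounds are taken in decreasing order of $s$.

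In round $s$, reveal all ranks divisible by $bs$ that are not yet revealed. Let $W=\lfloor m/(bs)\rfloor$. For $1\le l\le W$, call the set of ranks strictly between $(l-1)bs$ and $lbs$ a *window*. Apply Lemma 1, with fresh randomization, to every window that is a block. Let $d^{(k)}$ be the resulting averaged estimator. If there are no rounds, $d^{(k)}=d_0$.

Earlier rounds reveal only multiples of $bs$. So a window fails to be a block only if an earlier cut splits it. The number of earlier cuts is at most

$$W/b+W/b^2+\dots\le W/2.$$

Hence at least $W/2$ windows are blocks.

Now let $k\ge k_n(F)$ and $m\ge2b$. By (1.6), the probability that two of the $m$ points are less than $1/\tau_k$ apart is at most $m(m-1)n^{-3}\le1/2$. Suppose that no two are. By (2.3) and Theorem 1, a cut with $L,R\ge s$ has $\mu^2\kappa\ge e^{-3}s/20$. Since $Ws\ge m/(2b)$, each round contributes on average at least

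$$\frac W2\cdot\frac1{10kr}\cdot\frac{e^{-3}s}{20}\ge\frac{cm}{k^3}$$

to the sum in (2.5). The number of rounds is $\lfloor\log_b(m/2)\rfloor\ge(\log m)/(3\log b)$. Therefore

$$D_n(F,d^{(k)})\ge\frac{c\log n}{k^3\log(4k+5)}. \tag{3.4}$$

Finally, put

$$d_2=\sum_{l\ge1}\frac{d^{(2^l)}}{l(l+1)}.$$

This is a convex combination of estimators with values in $A$ and nonnegative deficiency. Suppose that $n\ge25k_n(F)$, and take the least $l\ge1$ with $2^l\ge k_n(F)$. Then $2^l\le2k_n(F)$, and so $m\ge2(4\cdot2^l+5)$. By (3.4) and convexity,

$$D_n(F,d_2)\ge\frac{c\log n}{l^3\,8^l}.$$

Since $l^38^l\le C\,16^l\le16C\,k_n(F)^4$, this proves (2.6). □

## 4. Deficiency result under the weighted loss

We now turn to the loss for which $\hat F$ itself is minimax. Setting aside one observation on each side of $t$ produces the factor $F(t)(1-F(t))$, which cancels the weight. This reduces the weighted problem to the unweighted problem with two fewer observations.

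Let $n\ge3$, and let $d$ be an estimator with values in $A$ for sample size $n-2$. Put $g=d-d_0$, where $d_0$ also refers to sample size $n-2$. Let $\vec X^{ij}$ be the sample with $X_i$ and $X_j$ removed. Define

$$d^w(\vec X,t)=\hat F(t)+\frac1{2n^2}\sum_{i,j:\ X_i\le t<X_j}g(\vec X^{ij},t). \tag{4.1}$$

On the null set of samples with ties, put $d^w=\hat F$.

**THEOREM 4.** *For $n\ge3$, the estimator $d^w$ takes values in $A$, and for every $F\in\Theta$,*

$$D_n^w(F,d^w)\ge\frac{n-1}{12n}\,D_{n-2}(F,d). \tag{4.2}$$

*In particular, if $d=d^*$, then $d^w$ is minimax under the weighted loss and*

$$n^2\big[R^w(F,\hat F)-R^w(F,d^w)\big]\to\infty\qquad\text{for every }F\in\Theta.$$

*The bounds* (ii) *and* (iii) *of Theorem 3 then hold for $D_n^w(F,d^w)$, with smaller constants and with $n-2$ in place of $n$ in the bounds and their conditions.*

**PROOF.** The estimate is $0$ below the smallest observation and $1$ from the largest observation on. Between consecutive observations, the index set in (4.1) is fixed and each summand is nondecreasing.

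At an observation, $n-1$ summands enter or leave, and each has absolute value at most $1$. At most $n^2/4$ summands remain, and each falls by at most $1/n$, which is the jump of $d_0$. So the jump of $d^w$ is at least

$$\frac1n-\frac1{2n^2}\Big(n-1+\frac n4\Big)>0.$$

Thus $d^w(\vec X,\cdot)\in A$.

Since (4.1) has at most $n^2/4$ summands, the Cauchy–Schwarz inequality gives $(d^w-\hat F)^2\le(2n^2)^{-1}\sum g^2$. By (1.4), $\hat F(t)=d_0(\vec X^{ij},t)$ whenever $X_i\le t<X_j$. Hence

$$(F-\hat F)^2-(F-d^w)^2\ge\frac1{2n^2}\sum_{X_i\le t<X_j}\Big[\big(F(t)-d_0(\vec X^{ij},t)\big)^2-\big(F(t)-d(\vec X^{ij},t)\big)^2\Big].$$

For each of the $n(n-1)$ ordered pairs, the event $\{X_i\le t<X_j\}$ has probability $F(t)(1-F(t))$ and is independent of $\vec X^{ij}$. Taking expectations and integrating with the weight gives

$$\frac1n-R^w(F,d^w)\ge\frac{n-1}{2n}\cdot\frac{D_{n-2}(F,d)}{6n^2},$$

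which is (4.2). The other assertions follow from Theorem 3 and the minimaxity of $\hat F$ [Yu and Chow (1991), Theorem 5]. □

## 5. Upper bounds on the deficiency

In this section the loss is unweighted. We show how far each part of Theorem 3 is best possible.

**THEOREM 5.**

(i) *Let $a_n\to\infty$, and let $d_{(n)}$ be minimax for sample size $n$. There is an $F\in\Theta$ with $\liminf_nD_n(F,d_{(n)})/a_n=0$.*

(ii) *Let $0<\gamma<1$ and $K\ge4$. For every $n\ge2$ and every estimator $d$, there is an $F\in H(\gamma,K)$ with $D_n(F,d)\le C_\gamma\log n$, where $C_\gamma$ depends only on $\gamma$.*

(iii) *For every $n\ge1$ and every estimator $d$, there is an $F\in\Theta$ with $k_n(F)\le Cn$ and $D_n(F,d)\le2^{-n}$.*

By part (ii) of Theorems 3 and 5, for these $\gamma$ and $K$,

$$\frac1{6(n+2)}-\inf_d\sup_{F\in H(\gamma,K)}R(F,d)\asymp\frac{\log n}{n^2}\qquad\text{as }n\to\infty.$$

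The estimator $d^*$ attains this order without knowledge of $\gamma$ or $K$.

Part (iii) of the two theorems describes the nearly least favorable distributions on which a minimaxity proof like that of Yu and Chow depends. To hold the saving to $2^{-n}$, a tower of height $Cn$ always suffices. Against $d^*$, for large $n$, a height greater than $n/25$ is necessary.

We prove Theorem 5 by bounding Bayes risks. Let $F$ have a prior $\Pi$, let $Z$ be an ordered sample of size $N$ from $F$, and let $U_i=F(Z_i)$. The law of $U$ does not depend on $F$. Define

$$B_N(\Pi)=E\|E(U\mid Z)-EU\|^2\le\sum_i\operatorname{Var}U_i\le\tfrac16,$$

with $B_0=0$. Let $B_N^J(\Pi)$ be the same quantity with $Z$ replaced by its counts in the cells of level $J$. The posterior mean minimizes squared error, so the calculation leading to (2.2) gives, for every estimator $d$,

$$\int D_n(F,d)\,d\Pi\le\frac{6(m+1)^2}m\,B_m(\Pi)\le9(m+1)B_m(\Pi). \tag{5.1}$$

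We use tail-free priors [see Ferguson (1974)], specified through the proportions $\theta_v$ of Section 2. The integration by parts below is the one behind the van Trees inequality [see Gill and Levit (1995)].

**LEMMA 2.** (a) *Suppose that, under $\Pi$, the rescaled conditional distributions in the cells of level $J$ are independent with common law $\Pi'$, and are independent of the probabilities of those cells. Then*

$$B_N(\Pi)\le B_N^J(\Pi)+\max_{N'\le N}B_{N'}(\Pi')\;E\sum_{v\text{ of level }J}p_v^2.$$

(b) *Suppose that $\theta_v=\alpha_v+\eta_j\zeta_v\in[0,1]$ for every cell $v$ of level $j<J$. Here $\alpha_v$ and $\eta_j\in(0,1]$ are constants, and the $\zeta_v$ are independent $\mathrm{Beta}(3,3)$ variables. Then*

$$B_m^J(\Pi)\le\frac{16}{m+1}\sum_{j<J}\eta_j^{-2}.$$

**PROOF.** For a point in a cell $v$, write $U_i=Q_v+p_vV_i$, where $Q_v$ is the value of $F$ at the left end of $v$. Given $F$ and the counts at the level of $v$, the $V_i$ in that cell are uniform order statistics. Hats will denote posterior means.

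(a) Given the counts of level $J$, the cell probabilities are independent of the $V_i$ and of the positions of the points within the cells. Hence

$$E(U_i\mid Z)-E(U_i\mid\text{counts})=\hat p_v\big[E(V_i\mid Z)-E(V_i\mid\text{counts})\big].$$

The expected squared norm of this vector is $E\sum_v\hat p_v^2B_{N_v}(\Pi')$, where $N_v$ is the count in $v$. Now use orthogonality and $E\hat p_v^2\le Ep_v^2$.

(b) Let $M_j$ be the mean of $U$ given the counts of level $j$. This is a martingale with $M_0=EU$, so

$$B_m^J(\Pi)=\sum_{j<J}E\|M_{j+1}-M_j\|^2.$$

The likelihood of the counts factors over the $\theta_v$. These variables are thus independent a posteriori. For $v$ of level $j$, the posterior of $(Q_v,p_v)$ is the same given the counts of level $j$ or of level $j+1$.

Let $v$ contain $N=L+R$ points. At its $a$th point, $a\le L$, the increment $M_{j+1}-M_j$ equals

$$\hat p_v\,a\Big(\frac{\hat\theta_v}{L+1}-\frac1{N+1}\Big).$$

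Its absolute value is at most $\hat p_v(|N\hat\theta_v-L|+1)/(N+1)$. By symmetry, the same bound holds in the right half of $v$.

Let $\pi$ be the density of $\theta_v$, and put $\rho=(\theta(1-\theta)\pi)'/\pi$. Integration by parts gives

$$N\hat\theta_v-L=E(\rho(\theta_v)\mid\text{counts of level }j+1).$$

The $\mathrm{Beta}(3,3)$ density has Fisher information $40$ for location. So $E\rho^2\le2+5\eta_j^{-2}$.

By Jensen's inequality and posterior independence, the contribution of $v$ to $E\|M_{j+1}-M_j\|^2$ is at most

$$2E\,\frac{p_v^2(1+\rho^2)}{N+1}\le\frac{2(1+E\rho^2)\,Ep_v}{m+1}\le\frac{16\,Ep_v}{(m+1)\eta_j^2}.$$

Here we used $E[(N+1)^{-1}\mid F]\le1/((m+1)p_v)$ and the independence of $p_v$ and $\theta_v$. Summing over $v$ and $j$ completes the proof. □

The next lemma is a finite counterpart of Theorem 4 of Yu and Chow (1991). The use of Ramsey's theorem to remove dependence on numerical values goes back at least to Moran, Snir and Manber (1985). Gravin, Sun and Tang (2023) give an explicit random set of tower size with a similar property.

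We need the following consequence of the bound of Erdős and Rado (1952). There is an absolute constant $C$ such that, if the $m$-subsets of a set of $\tau_{j+Cm}$ elements are colored with at most $\tau_j$ colors, then some set of $\tau_j$ elements has all its $m$-subsets of one color.

**LEMMA 3.** *Let $m\ge2$ and $0<\varepsilon<1$. There are integers $\ell$ and $r\ge2/\varepsilon$, and a prior $\Pi$ on the uniform distributions over unions of $r$ cells of level $\ell$, such that $B_N^\ell(\Pi)\le\varepsilon/2$ for all $N\le m$. If $\varepsilon\ge8^{-m}$, one can take $2^\ell\le\tau_{Cm}$.*

**PROOF.** Put $\delta=\varepsilon/(8m^2)$ and $r=\lceil m^2/\delta\rceil$. Consider a game in which one player chooses a set $S$ of $r$ cells of level $\ell$. The other chooses, for each $N\le m$, a map $f_N$ from count vectors with total $N$ into $[0,1]^N$. The payoff to the second player is

$$G(S,f)=\sum_{N=1}^mE_S\big[\|U-EU\|^2-\|U-f_N\|^2\big],$$

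where the $N$th term refers to a sample of size $N$ from the uniform distribution on the union of $S$.

Fix $f$ and round its coordinates down to multiples of $\delta$. Color each set of $m$ cells by the list, for $N=1,\dots,m$, of the rounded values of $f_N$ when its first $N$ cells contain one point each. There are at most $(1+1/\delta)^{m^2}$ colors. Choose $\ell$, independently of $f$, so large that there is a monochromatic set of $r+m$ cells. When $\varepsilon\ge8^{-m}$, the Erdős–Rado bound allows $2^\ell\le\tau_{Cm}$.

Let $S$ consist of the first $r$ of these cells. Whenever the sample points fall in distinct cells of $S$, each coordinate of $f_N$ is within $\delta$ of a constant. They fail to fall in distinct cells with probability at most $m^2/r\le\delta$. Since $EU$ is the best constant predictor of $U$, the $N$th term of $G(S,f)$ is at most $3N\delta$. Hence

$$\max_f\min_SG(S,f)\le3m^2\delta\le\varepsilon/2.$$

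The payoff is continuous and concave in $f$, which ranges over a cube, and there are finitely many $S$. By the minimax theorem, some distribution on $S$ has mean payoff at most $\varepsilon/2$ against every $f$. Taking each $f_N$ to be the posterior mean gives $\sum_NB_N^\ell(\Pi)\le\varepsilon/2$. □

**PROOF OF THEOREM 5.** We prove the three parts in reverse order.

(iii) Apply Lemma 3 with $\varepsilon=2^{-n}/(9(m+1))$, which is at least $8^{-m}$. By Lemma 2(a),

$$B_m(\Pi)\le\varepsilon/2+1/(6r)\le\varepsilon.$$

So (5.1) yields an $F$ in the support of $\Pi$ with $D_n(F,d)\le2^{-n}$. Its density is at most $2^\ell\le\tau_{Cm}$. Hence $k_n(F)\le Cn$, after enlarging $C$.

(ii) Put $\eta=2^{1-\gamma}-1$, and take $\theta_v=(1-\eta)/2+\eta\zeta_v$ independently in all cells. Each cell of level $j$ then has probability at most $2^{-\gamma j}$. An interval with length in $(2^{-j-1},2^{-j}]$ is covered by two such cells. Therefore $F\in H(\gamma,4)$.

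For $J=\lceil\gamma^{-1}\log_2n\rceil$, we have $\sum p_v^2\le1/n$ at level $J$. By (5.1) and Lemma 2,

$$\int D_n(F,d)\,d\Pi\le\frac{144J}{\eta^2}+\frac{3(m+1)}{2n}\le C_\gamma\log n.$$

(i) We first smooth the prior of Lemma 3. After drawing $S$, replace each $\theta_v$ of level below $\ell$ by $(1-\eta)\theta_v+\eta\zeta_v$. If $\eta>0$ is small enough, every cell of level $\ell$ has probability at most $\varepsilon$, and $B_N^\ell\le\varepsilon$ for all $N\le m$.

To justify the last assertion, write $B_N^\ell$ as the finite sum

$$\sum_\omega\frac{\|E[(U-EU)1(\text{counts}=\omega)]\|^2}{P(\text{counts}=\omega)}.$$

The numerators and denominators are continuous in $\eta$, and each term is at most $N$ times its denominator. So the sum is continuous at $\eta=0$. Call this random division of an interval through $\ell$ levels an $(m,\varepsilon)$-*division*.

We build a prior in stages $l=1,2,\dots$. Suppose that the earlier stages have defined $\theta_v$ at all levels $j<J$, with smoothing parameters $\eta_j$. At the first stage, $J=0$. Put $C_l=144\sum_{j<J}\eta_j^{-2}$. Choose $n_l>n_{l-1}$, where $n_0=0$, so that

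$$a_{n_l}\ge2^l(C_l+1).$$

Let $m_l=n_l+1$ and $\varepsilon_l=1/(18(m_l+1))$. Stage $l$ applies independent copies of an $(m_l,\varepsilon_l)$-division to the cells of level $J$. The largest cell probability tends to zero as the stages proceed. Thus the construction defines a prior $\Pi$ on $\Theta$.

Let $\Pi_l$ be the law generated within one cell by stages $l,l+1,\dots$. By Lemma 2(a),

$$B_N(\Pi_l)\le\varepsilon_l+\varepsilon_l/6\le2\varepsilon_l,\qquad N\le m_l.$$

Condition on all the sets $S$ drawn before stage $l$. Both parts of Lemma 2 then apply, with $\Pi'=\Pi_l$. Using (5.1) and averaging over those sets, we obtain

$$\int D_{n_l}(F,d_{(n_l)})\,d\Pi\le C_l+18(m_l+1)\varepsilon_l=C_l+1.$$

Since the estimators are minimax, the integrands are nonnegative. Hence

$$\int\sum_l\frac{D_{n_l}(F,d_{(n_l)})}{a_{n_l}}\,d\Pi\le\sum_l2^{-l}<\infty.$$

So $D_{n_l}(F,d_{(n_l)})/a_{n_l}\to0$ for $\Pi$-almost every $F$. □

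**REMARK 5.1.** We do not know the best dependence on $k_n(F)$ in Theorem 3(iii), nor the optimal order of the deficiency under the weighted loss. We make no claim that $d^*$ or $d^w$ is admissible.
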